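# A Short Proof of the Convergence of Hamiltonian Monte Carlo with Stochastic Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Hamiltonian Monte Carlo (HMC) can be scaled to large datasets by replacing the full gradient with a stochastic estimate. For strongly log-concave and log-smooth targets, Zou & Gu (2021) proved a 2-Wasserstein guarantee that requires only an unbiased estimate with bounded variance along the run. Their proof combines a contraction theorem for the Hamiltonian flow, a global error bound for the integrator, and moment bounds for the iterates. In this paper, we replace all three by one inequality for a single leapfrog step. The idea is to weight the velocity error by the time remaining until the next momentum refreshment. The proof is self-contained and gives the whole theorem. It also yields explicit constants, saves a factor of the condition number in both squared error terms, and removes the dependence of the step size condition on the variance.

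## 1. Introduction

Hamiltonian Monte Carlo (Duane et al., 1987; Neal, 2011) is a standard method for sampling from a density $\pi\propto e^{-f}$ on $\mathbb R^d$. Each proposal draws a Gaussian momentum and follows, for a time $\tau$, the equation

$$
\frac{\mathrm dq(s)}{\mathrm ds}=p(s),\qquad \frac{\mathrm dp(s)}{\mathrm ds}=-\nabla f(q(s)).\tag{1.1}
$$

In practice (1.1) is solved by the leapfrog integrator with a step size $\eta$. When $f$ is a sum over many observations, the gradient may also be estimated from a mini-batch (Chen et al., 2014).

The main theorem of Zou & Gu (2021, Theorem 4.4) states that the resulting algorithm approaches $\pi$ geometrically, up to an error $O(\sqrt\eta)$. Its hypothesis on the noise is weak. The estimator may depend on the past, it need not be Lipschitz, and its variance is bounded only on average over the iterates. The proof rests on nine lemmas, one of which is quoted from Chen & Vempala (2019).

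One reason for this length is that (1.1) has no friction. Contraction is therefore established for a complete trajectory, and the errors made along that trajectory are accumulated by a second argument. We show that a change of variables supplies the missing friction. If $e(s)$ is the difference of two coupled trajectories, we track

$$
\Phi=\|e+(\tau-s)\dot e\|^2+\|(\tau-s)\dot e\|^2.\tag{1.2}
$$

This potential equals $\|e\|^2$ at $s=0$, where the momenta agree, and at $s=\tau$, where the weight vanishes. In between, its discrete version contracts at every step, up to the error made in that step. Our contributions are as follows.

- We prove the theorem of Zou & Gu (2021) from Taylor's formula and the expansion of two squares. The proof needs no prior contraction theorem, no global error estimate for the integrator, and no moment bound for the iterates.
- The same computation gives a stronger statement. With $\kappa$ the condition number, the squared noise term improves from order $\kappa^2$ to $\kappa$, and the squared discretization term from $\kappa^3d$ to $\kappa^2d$.
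- For mini-batch and control variate gradients, the potential also controls the variance, so these applications need no moment bounds either.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$, and $a\wedge b=\min\{a,b\}$. The distance $\mathcal W_2(\nu,\pi)$ is the infimum of $\|X-Y\|_{L^2}$ over all couplings of $X\sim\nu$ and $Y\sim\pi$.

## 2. Additional Related Work: Coupling Based Analyses

### 2.1. Existing Convergence Proofs for HMC

Mangoubi & Smith (2017) showed that exact trajectories with a common initial momentum contract, and Chen & Vempala (2019) obtained the optimal rate. Zou & Gu (2021) treat their algorithm as a perturbation of this exact dynamics. Their discretization error is evaluated at the iterates, so they must also bound the moments of the iterates, which they do by an induction through the convergence bound itself.

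A second approach proves contraction for the numerical trajectory (Bou-Rabee & Schuh, 2020; Bou-Rabee & Marsden, 2022). The accuracy of the integrator is then needed only at stationarity, but contraction and accuracy remain separate estimates over a whole trajectory. In this spirit, Y. Chen et al. (2026) evaluate local errors along a stationary trajectory and propagate them with matrix polynomials. Local error frameworks (see F. Chen et al., 2026, Lemma 4.4) combine such estimates and take the contraction as an input.

The closest result with stochastic gradients is that of Gouraud et al. (2022). They analyze the position Verlet scheme through three results, on contraction, discretization bias and noise bias. They assume that every realization of the estimator has a Jacobian bounded above and below, which the theorem of Zou & Gu does not require.

### 2.2. Existing Convergence Proofs for Langevin Dynamics

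Two of our ingredients come from the Langevin literature. The first is the one-step comparison of a noisy algorithm with a stationary exact process (Dalalyan & Karagulyan, 2019).

The second is the use of a twisted norm for underdamped Langevin dynamics with friction $\gamma$ (Cheng et al., 2018). The form $\|e+\dot e/\gamma\|^2+\|\dot e/\gamma\|^2$, together with the cancellation of cross terms that it produces, is due to Dalalyan & Riou-Durand (2020). Time-dependent combinations of position and velocity are also familiar from accelerated optimization (Su et al., 2016).

### 2.3. Comparison with Our Proof

The potential (1.2) is the form of Dalalyan & Riou-Durand with $1/\gamma$ replaced by the remaining time $\tau-s$. To our knowledge, this choice has not been used before in the convergence analysis of HMC. It turns the double loop of HMC into a single scalar recursion, in which contraction, discretization and noise are handled together.

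## 3. The Stochastic Gradient HMC Algorithm

Let $g(q,\xi)$ be an estimator of $\nabla f(q)$ computed from fresh randomness $\xi$. It may also use information stored earlier, as variance-reduced estimators do. We study the algorithm of Zou & Gu (2021).

**Algorithm 1.** Given $\eta$, $K$, $T$ and $x^{(0)}\in\mathbb R^d$, repeat for $t=0,\dots,T-1$:

1. Set $q_0=x^{(t)}$ and draw $p_0\sim N(0,I)$ independently of the past.
2. For $k=0,\dots,K-1$, set
$$
\begin{aligned}
q_{k+1}&=q_k+\eta p_k-\tfrac{\eta^2}{2}\,g(q_k,\xi_k),\\
p_{k+1}&=p_k-\tfrac\eta2\, g(q_k,\xi_k)-\tfrac\eta2\, g(q_{k+1},\xi_{k+1/2}).
\end{aligned}\tag{3.1}
$$
3. Set $x^{(t+1)}=q_K$.

We write $\tau=K\eta$ and denote the law of $x^{(t)}$ by $\nu_t$.

## 4. General Convergence Result

We work under the three assumptions of Zou & Gu (2021).

**Assumption 4.1 (Strong convexity).** For some $\mu>0$ and all $x,x'$, we have $f(x')\ge f(x)+\langle\nabla f(x),x'-x\rangle+\frac\mu2\|x'-x\|^2$.

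**Assumption 4.2 (Smoothness).** The gradient $\nabla f$ is $L$-Lipschitz.

**Assumption 4.3 (Bounded variance).** For each query $g(q,\xi)$ in (3.1), the error $g(q,\xi)-\nabla f(q)$ has mean zero given the past, and $\mathbb E\|g(q,\xi)-\nabla f(q)\|^2\le\sigma^2$. This last expectation is unconditional, so it also averages over the iterate $q$.

As in Zou & Gu (2021, proof of Lemma D.1), the bound applies to both queries of a leapfrog step.

**Theorem 4.4.** Suppose that Assumptions 4.1–4.3 hold. Let $\kappa=L/\mu$, $x^*=\arg\min f$ and $D=\|x^{(0)}-x^*\|^2$. If $\tau\le 1/(4\sqrt L)$, then

$$
\mathcal W_2^2(\nu_T,\pi)\le e^{-\mu\tau^2T/2}\,(2D+2d/\mu)+3\kappa L^{-3/2}\sigma^2\eta+\kappa^2d\,\eta^2.\tag{4.1}
$$

In particular, if $K=1/(4\sqrt L\eta)$, then

$$
\mathcal W_2(\nu_T,\pi)\le\big(1-(128\kappa)^{-1}\big)^{T/2}(2D+2d/\mu)^{1/2}+\Gamma_1\eta^{1/2}+\Gamma_2\eta,\tag{4.2}
$$

where $\Gamma_1^2=3L^{-3/2}\sigma^2\kappa$ and $\Gamma_2^2=\kappa^2d$.

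**Remark 4.5.** Theorem 4.4 of Zou & Gu (2021) is (4.2) with the constants and the extra condition shown in Table 1. Since $\kappa\ge1$, our statement implies theirs.

*Table 1. The bound (4.2) with $K=1/(4\sqrt L\eta)$.*

| | Zou & Gu (2021) | This paper |
|---|---|---|
| $\Gamma_1^2$ | $O(L^{-3/2}\sigma^2\kappa^2)$ | $3L^{-3/2}\sigma^2\kappa$ |
| $\Gamma_2^2$ | $O(\kappa^2(LD+\kappa d+L^{-1/2}\sigma^2\eta))$ | $\kappa^2d$ |
| Further condition | $\eta=O(L^{1/2}\sigma^{-2}\kappa^{-1}\wedge L^{-1/2})$ | none |

**Remark 4.6.** The mechanism is easiest to see for two exact trajectories with the same initial momentum. Their difference satisfies $\ddot e=-Ae$, where $A=A(s)$ is symmetric and $\mu I\preceq A\preceq LI$. Put $r=\tau-s$, $w=r\dot e$ and $y=e+w$. Then

$$
\dot y=-rA(y-w),\qquad \dot w=-rA(y-w)-w/r,
$$

so the shrinking weight acts as a friction $1/r$. The cross terms in the derivative of $\Phi=\|y\|^2+\|w\|^2$ cancel, and for $(L+\mu)\tau^2\le1$,

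$$
\tfrac12\dot\Phi=-r\langle y,Ay\rangle+r\langle w,Aw\rangle-\|w\|^2/r\le-\mu r\,\Phi .
$$

Hence $\|e(\tau)\|^2\le e^{-\mu\tau^2}\|e(0)\|^2$, which recovers the contraction of Chen & Vempala (2019). We do not use this consequence. The proof of Theorem 4.4, in Appendices A and C, performs the same computation directly on the algorithm.

## 5. Application to Mini-batch and Control Variate Estimators

Let $f=\sum_{i=1}^nf_i$, and let $\xi$ consist of $B$ independent uniform indices. The mini-batch gradient (SG) and the control variate gradient (CVG) with a fixed reference point $\tilde q$ (Baker et al., 2018) are

$$
g_{\rm SG}(q,\xi)=\frac nB\sum_{i\in\xi}\nabla f_i(q),\qquad g_{\rm CVG}(q,\xi)=g_{\rm SG}(q,\xi)-g_{\rm SG}(\tilde q,\xi)+\nabla f(\tilde q).
$$

For these estimators it is enough to know the variance under the target. Define $v(q)=\mathbb E_\xi\|g(q,\xi)-\nabla f(q)\|^2$ and $\sigma_\pi^2=\int v\,\mathrm d\pi$.

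**Theorem 5.1.** Suppose that Assumption 4.1 holds and each $\nabla f_i$ is $L/n$-Lipschitz. If $\tau\le1/(4\sqrt L)$ and $\eta\le B/(24\kappa\sqrt L)$, then Algorithm 1 with SG or CVG satisfies

$$
\mathcal W_2^2(\nu_T,\pi)\le e^{-\mu\tau^2T/4}(2D+2d/\mu)+12\kappa L^{-3/2}\sigma_\pi^2\eta+2\kappa^2d\,\eta^2 .
$$

For SG, $\sigma_\pi^2\le\frac2B\big(L\kappa d+n\sum_i\|\nabla f_i(x^*)\|^2\big)$. For CVG with $\|\tilde q-x^*\|^2\le d/\mu$, $\sigma_\pi^2\le 8L\kappa d/B$.

Theorem 4.4 also covers estimators with memory, such as SVRG and SAGA, once their variance is bounded. We do not revisit those variance bounds here.

## 6. Conclusion and Future Work

Weighting the velocity error by the remaining integration time reduces the convergence of stochastic gradient HMC to a one-step inequality. For a kinetic Langevin scheme, Paulin & Whalley (2026) obtain a noise bias of order $\eta$ in place of $\sqrt\eta$, under further moment and regularity conditions on the estimator. It would be interesting to combine their technique with the potential used here.

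## A. Proof of the Main Result

We use three classical facts.

- **(F1)** The flow of (1.1) preserves volume and energy, and hence the law $\pi\otimes N(0,I)$ (see Neal, 2011).
- **(F2)** For any $x,x'$ there is a symmetric matrix $A$ with $\mu I\preceq A\preceq LI$ and $\nabla f(x)-\nabla f(x')=A(x-x')$. One takes the average Hessian on the segment.
- **(F3)** If $X\sim\pi$, then $\mu\,\mathbb E\|X-x^*\|^2\le\mathbb E\langle X-x^*,\nabla f(X)\rangle=d$, by strong convexity and integration by parts (see also Durmus & Moulines, 2019, Proposition 1).

If $f$ is not $C^2$, (F1) and (F2) follow by applying them to mollifications of $f$ and passing to a subsequential limit. Mollification preserves $\mu$ and $L$, and approximates $f$ and $\nabla f$ uniformly.

**The coupling.** Draw $\hat x^{(0)}\sim\pi$ independently of the algorithm. In proposal $t$, let $(\hat q(s),\hat p(s))$ solve (1.1) from $(\hat x^{(t)},p_0)$, where $p_0$ is the momentum drawn by the algorithm, and set $\hat x^{(t+1)}=\hat q(\tau)$. Since $p_0$ is independent of $\hat x^{(t)}$, (F1) shows that $(\hat q(s),\hat p(s))\sim\pi\otimes N(0,I)$ for every $s$ and every proposal.

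**The potential.** Fix a proposal. For $0\le k\le K$ let $e_k=q_k-\hat q(k\eta)$, put $e_{-1}=e_0$, and define

$$
w_k=(K-k)(e_k-e_{k-1}),\qquad y_k=e_k+w_k,\qquad\Phi_k=\|y_k\|^2+\|w_k\|^2 .
$$

Because $w_0=w_K=0$, we have

$$
\Phi_0=\|x^{(t)}-\hat x^{(t)}\|^2,\qquad\Phi_K=\|x^{(t+1)}-\hat x^{(t+1)}\|^2.\tag{A.1}
$$

**The noise.** Write $g_k^+=g(q_k,\xi_k)$ and $g_k^-=g(q_k,\xi_{k-1/2})$ for the queries at $q_k$. Set

$$
\zeta_0=g_0^+-\nabla f(q_0),\qquad\zeta_k=\tfrac12(g_k^++g_k^-)-\nabla f(q_k)\quad(1\le k<K).
$$

By Assumption 4.3, $\mathbb E\|\zeta_k\|^2\le\sigma^2$. All iterates are square integrable, since $\nabla f$ is Lipschitz. The vectors $y_k$ and $w_k$ are functions of $\hat x^{(0)}$ and of variables drawn before the queries in $\zeta_k$. Unbiasedness therefore gives

$$
\mathbb E\langle y_k+w_k,\zeta_k\rangle=0.\tag{A.2}
$$

The proof has two steps, both proved in Appendix C. The first shows that the error follows a perturbed leapfrog recursion. Let $c_0=1/2$ and $c_k=1$ for $k\ge1$.

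**Lemma A.1.** For $0\le k<K$, there is a random vector $b_k$ with $\mathbb E\|b_k\|^2\le L^2d\eta^2/9$ such that

$$
e_{k+1}-2e_k+e_{k-1}=-c_k\eta^2u_k,\qquad u_k=\nabla f(q_k)-\nabla f(\hat q(k\eta))+b_k+\zeta_k .
$$

The second shows that this recursion contracts the potential. Let $a_k=c_k(K-k)\eta^2$.

**Lemma A.2.** If $\tau\le1/(4\sqrt L)$, then for $0\le k<K$,

$$
\mathbb E\Phi_{k+1}\le(1-\mu a_k)\,\mathbb E\Phi_k+\mu a_k\big(\kappa^2d\eta^2+3\kappa L^{-3/2}\eta\,\mathbb E\|\zeta_k\|^2\big).
$$

*Proof of Theorem 4.4.* Let $R=\kappa^2d\eta^2+3\kappa L^{-3/2}\sigma^2\eta$. Lemma A.2 gives

$$
\mathbb E\Phi_{k+1}-R\le(1-\mu a_k)(\mathbb E\Phi_k-R).
$$

We have $\sum_{k<K}a_k=\eta^2\big(\frac K2+\frac{K(K-1)}2\big)=\tau^2/2$. Hence the factors $1-\mu a_k$ lie in $[0,1]$, and their product $\theta$ is at most $e^{-\mu\tau^2/2}$. By (A.1), the recursion continues from each proposal to the next, so

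$$
\mathcal W_2^2(\nu_T,\pi)\le\mathbb E\|x^{(T)}-\hat x^{(T)}\|^2\le\theta^T\,\mathbb E\|x^{(0)}-\hat x^{(0)}\|^2+R .
$$

By (F3), the last expectation is at most $2D+2d/\mu$, which proves (4.1). If $\tau=1/(4\sqrt L)$, then $e^{-\mu\tau^2/2}=e^{-1/(32\kappa)}\le1-(128\kappa)^{-1}$, and taking square roots gives (4.2). ∎

## B. Proof of the Theorem in Section 5

*Proof of Theorem 5.1.* For both estimators, $g(q,\xi)-g(q',\xi)$ is an average of $B$ independent vectors of norm at most $L\|q-q'\|$. Its variance is thus at most $L^2\|q-q'\|^2/B$, and

$$
v(q)\le2v(q')+2L^2\|q-q'\|^2/B.\tag{B.1}
$$

The bounds on $\sigma_\pi^2$ follow from (F3), taking $q'=x^*$ for SG and $q'=\tilde q$ for CVG.

Next take $q=q_k$ and $q'=\hat q(k\eta)\sim\pi$. Since $\|e_k\|^2=\|y_k-w_k\|^2\le2\Phi_k$, we obtain

$$
\mathbb E\|\zeta_k\|^2\le\mathbb Ev(q_k)\le2\sigma_\pi^2+4L^2\,\mathbb E\Phi_k/B .
$$

The proof of Lemma A.2 uses only that the queries are unbiased and square integrable, and the latter follows inductively from (B.1). As $12\kappa\sqrt L\eta/B\le1/2$, the lemma yields

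$$
\mathbb E\Phi_{k+1}\le\Big(1-\frac{\mu a_k}2\Big)\mathbb E\Phi_k+\frac{\mu a_k}2\big(2\kappa^2d\eta^2+12\kappa L^{-3/2}\sigma_\pi^2\eta\big).
$$

Iterating as in the proof of Theorem 4.4 gives the result. ∎

## C. Proof of the Lemmas in Appendix A

### C.1. Proof of Lemma A.1

The update (3.1) gives $q_k-q_{k-1}=\eta(p_{k-1}-\frac\eta2g_{k-1}^+)=\eta(p_k+\frac\eta2g_k^-)$. Thus

$$
q_{k\pm1}=q_k\pm\eta p_k-\tfrac{\eta^2}2g_k^\pm,
$$

where the lower sign requires $k\ge1$. By Taylor's formula, the exact path satisfies identities of the same form:

$$
\hat q(k\eta\pm\eta)=\hat q(k\eta)\pm\eta\hat p(k\eta)-\tfrac{\eta^2}2\hat g_k^\pm,\qquad\hat g_k^\pm=\int_0^12(1-s)\nabla f\big(\hat q(k\eta\pm s\eta)\big)\,\mathrm ds .
$$

Subtracting, we get

$$
e_{k\pm1}-e_k=\pm\eta\big(p_k-\hat p(k\eta)\big)-\tfrac{\eta^2}2(g_k^\pm-\hat g_k^\pm).
$$

For $k\ge1$, add the two identities, so that the momenta cancel. For $k=0$, use the upper sign together with $p_0=\hat p(0)$ and $e_{-1}=e_0$. This gives the recursion, with

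$$
b_0=\nabla f(\hat q(0))-\hat g_0^+,\qquad b_k=\nabla f(\hat q(k\eta))-\tfrac12(\hat g_k^++\hat g_k^-)\quad(k\ge1).
$$

By stationarity, $\|\hat p(s)\|_{L^2}=\sqrt d$, so $\|\hat q(s)-\hat q(s')\|_{L^2}\le\sqrt d\,|s-s'|$. Minkowski's inequality now gives

$$
\|b_k\|_{L^2}\le\int_0^12(1-s)\,L\sqrt d\,s\eta\,\mathrm ds=L\sqrt d\,\eta/3 .\qquad∎
$$

### C.2. Proof of Lemma A.2

We drop the index $k$ from $a,y,w,u,b,\zeta$. Multiplying the recursion of Lemma A.1 by $K-k$ gives $(K-k)(e_{k+1}-e_k)=w-au$. Since $y_{k+1}=e_k+(K-k)(e_{k+1}-e_k)$, it follows that

$$
y_{k+1}=y-au,\qquad w_{k+1}=\Big(1-\frac1{K-k}\Big)(w-au).
$$

We have $a\le K\eta^2=\tau^2/K$, and so $16aL\le1/K\le1$. Using $\|w-au\|^2\ge\frac12\|w\|^2-a^2\|u\|^2$, we obtain

$$
\|w_{k+1}\|^2\le(1-16aL)\|w-au\|^2\le\|w-au\|^2-8aL\|w\|^2+a^2\|u\|^2 .
$$

Expanding the two squares $\|y-au\|^2$ and $\|w-au\|^2$ then gives

$$
\frac{\Phi_{k+1}-\Phi_k}{a}\le-2\langle y+w,u\rangle+3a\|u\|^2-8L\|w\|^2.\tag{C.1}
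$$

By (F2) and $e_k=y-w$, we can write $u=Ay-Aw+b+\zeta$, with $A$ symmetric and $\mu I\preceq A\preceq LI$. The terms of (C.1) satisfy

$$
\begin{aligned}
-2\langle y+w,A(y-w)\rangle&\le-2\langle y,Ay\rangle+2L\|w\|^2,\\
-2\langle y+w,b\rangle&\le\tfrac14\langle y,Ay\rangle+\tfrac14L\|w\|^2+\tfrac8\mu\|b\|^2,\\
3a\|u\|^2&\le\tfrac34\langle y,Ay\rangle+\tfrac34L\|w\|^2+\tfrac1\mu\|b\|^2+12a\|\zeta\|^2 .
\end{aligned}
$$

In the first line, the cross terms cancel because $A$ is symmetric. The second line is Young's inequality $2|\langle z,b\rangle|\le\frac\mu4\|z\|^2+\frac4\mu\|b\|^2$ for $z=y$ and $z=w$. The third line follows from $\|u\|^2\le4(\|Ay\|^2+\|Aw\|^2+\|b\|^2+\|\zeta\|^2)$, together with $A^2\preceq LA$ and $12aL\le3/4$.

After substitution in (C.1), the terms quadratic in $y$ and $w$ add up to $-\langle y,Ay\rangle-5L\|w\|^2\le-\mu\Phi_k$. Therefore

$$
\frac{\Phi_{k+1}-\Phi_k}{a}\le-\mu\Phi_k+\frac9\mu\|b\|^2+12a\|\zeta\|^2-2\langle y+w,\zeta\rangle .
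$$

Now take expectations. The last term vanishes by (A.2). Lemma A.1 gives $\frac9\mu\mathbb E\|b\|^2\le\mu\kappa^2d\eta^2$, and $12a\le12\tau\eta\le3\eta/\sqrt L=3\mu\kappa L^{-3/2}\eta$. Multiplying by $a$ proves the lemma. ∎
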